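# THE PITFALL OF BLIND DECONVOLUTION PERSISTS WITH NONCONVEX SPARSE PRIORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Blind deconvolution costs that combine the $\ell^1$ norm of the filter with a shift-invariant seminorm of the source are known to have a trivial global minimum. The priors favored in imaging, $\ell^q$ with $q$ between $0.5$ and $0.8$, are not seminorms, and the inequality behind this result is false for them. We prove that the pitfall nevertheless occurs on long random signals. For a source with density proportional to $e^{-|t|^\beta}$ and $q+3\beta\ge2$, with probability tending to one, every global minimum has exactly a Dirac filter, whatever the true filter and the noise level. This covers the matched prior for all $q\in[1/2,1)$. If the true filter is wide, the same holds for every $q\in(0,1)$ and a broad class of Gaussian scale mixtures. The result holds for all weights in the penalized problem, and for all large data weights in the constrained problem. We show that this last restriction is needed, and that a narrow filter can escape the pitfall for matched priors with $q\le1/3$.

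***Index Terms*—** blind deconvolution, MAP failure, hyper-Laplacian prior, Gaussian scale mixture, majorization

## 1. INTRODUCTION

In blind deconvolution one observes a noisy version $x$ of a convolution $a*s$ and looks for both the filter $a$ and the source $s$. The maximum a posteriori (MAP) approach selects a pair by minimizing a quadratic data term plus priors. It often returns a Dirac filter and a source that is still blurred.

Benichoux, Vincent and Gribonval [1] proved that the cost function itself causes this failure. If the filter is penalized by $\|a\|_p$, $p\le1$, and the source by a translation invariant seminorm, then some global minimum is trivial. All of them are trivial if $p<1$ or if the seminorm is strictly convex. The proof rests on the inequality
$$\|a*s\|\le\|a\|_p\,\|s\|. \tag{1}$$
It extends to the quasinorm $\|s\|_q$, $q<1$, under the condition $p\le q$. This leaves out the standard imaging model, in which $\|a\|_1=1$ and, as [1] recalls, $q\in[0.5,0.8]$.

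For that model, Levin et al. [2] argued that the trivial pair costs less than the true pair when the signal is long and the filter is wide. This compares two points and does not locate the global minimum. Perrone and Favaro [3] made the comparison for all filters when $q\ge1$. On the other hand, sufficiently nonconvex priors can favor sharp signals [4, 5]. Recently, Nguyen, Pauwels and Weiss [6] obtained a trivial global minimum for nonconvex priors under the hypothesis that blurring never increases the penalty. This hypothesis fails for $\ell^q$ with $q<1$.

In this paper we determine the global minima for $q<p=1$, on typical signals from standard sparse models. All filters supported in a given window are allowed to compete, including signed and noninvertible ones. We show that the minimizing filters are exactly the Dirac pulses. The main ingredient is a moment inequality for hyper-Laplacian variables, which takes over the role of convexity.

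Section 2 introduces the costs, the signal model and the moment inequality. Section 3 states the results on global minima, and Section 4 shows their limits. Section 5 concludes. All proofs are in the appendix.

## 2. REGULARIZATION WITH NONCONVEX PRIORS

Fix $0<q<1$ and $d\ge1$. The observation is
$$x=a_0*\xi+\sigma g. \tag{2}$$
The true filter $a_0\ne0$ is real and finitely supported in $\mathbb Z^d$, $\sigma\ge0$, and $g$ is standard Gaussian white noise independent of $\xi$. The source samples are i.i.d. Gaussian scale mixtures: $\xi(t)$ is centered Gaussian with a random variance $V(t)\ge0$. We assume that $V$ has finite moments of all orders and is not almost surely zero. Examples are Bernoulli–Gaussian laws, finite mixtures of Gaussians, and the densities proportional to $e^{-|t|^\beta}$, $0<\beta<2$ [8, Lemma 22]. The latter are called hyper-Laplacian when $\beta<1$. In imaging, $x$ and $\xi$ stand for derivatives of the images.

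We use (2) on $\mathbb Z^d$, and also on $(\mathbb Z/n\mathbb Z)^d$ with circular convolution and $N=n^d$ samples. "With high probability" means with probability tending to $1$ as $n\to\infty$.

Fix a finite nonempty window $K\subset\mathbb Z^d$, and let $\mathcal A$ be the set of filters supported in $K$ with $\|a\|_1=1$. A filter, or a pair $(a,s)$, is *trivial* if $a$ has exactly one nonzero coefficient. The penalized and constrained problems of [1] become
$$\min_{\operatorname{supp}a\subset K,\ s}\ \lambda\|x-a*s\|_2^2+\|a\|_p+C\|s\|_q^r, \tag{P1}$$
$$\min_{a\in\mathcal A,\ s}\ \mathcal L_\lambda(a,s):=\lambda\|x-a*s\|_2^2+\|s\|_q^q. \tag{P2}$$
In (P2) the weight of the prior is absorbed in $\lambda$. Both minima are attained, by coercivity.

**Definition 1** *We consider two alternative hypotheses.*

**(H)** *The source has density proportional to $e^{-|t|^\beta}$, with $0<\beta<2$ and $q+3\beta\ge2$. The filter $a_0$ and the level $\sigma$ are arbitrary.*

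**(W)** *The filter is wide, that is $\|a_0\|_\infty\le\eta\|a_0\|_2$. Moreover, either $\mathbb EV^{-\kappa}<\infty$ for some $\kappa>0$, or $\sigma\ge\nu\|a_0\|_2$ for some $\nu>0$.*

*Here $\eta\in(0,1)$ is a constant, fixed in the proof of Lemma 2. It depends only on $q$, the law of $V$ and, in the second case, $\nu$.*

A box filter with at least $\eta^{-2}$ taps is wide. Every source with a bounded density has $\mathbb EV^{-1/2}<\infty$. The second case of (W) admits exactly sparse sources.

For $y\in[0,\infty)^m$, i.i.d. source samples $\xi_i$ with variances $V_i$, and $c_q=\mathbb E|g(0)|^q$, put
$$F(y)=\mathbb E\Big|\sum_iy_i\xi_i+\sigma g(0)\Big|^q=c_q\,\mathbb ER^{q/2},\qquad R=\sigma^2+\sum_iy_i^2V_i.$$
This function is continuous and symmetric. For $y_i>0$,
$$F_i(y):=\partial_iF(y)=qc_q\,y_i\,\mathbb E[V_iR^{q/2-1}]>0. \tag{3}$$

**Lemma 1** *Under (H), for all $m\ge2$, $\sigma\ge0$ and $y\in(0,\infty)^m$, $y_i>y_j$ implies $F_i(y)>F_j(y)$. In particular $F$ is Schur-convex.*

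For log-concave sources ($\beta\ge1$), Schur-convexity follows from Proschan's peakedness theorem [7]. The new range is $\beta<1$. The known majorization theorem for Gaussian mixtures [8, Theorem 3] concerns the squares $y_i^2$, so it compares filters of equal $\ell^2$ norm instead of equal $\ell^1$ norm.

## 3. PITFALLS OF GLOBAL MINIMA

### 3.1. Main result

Although (1) fails for $q<p=1$, it holds strictly for every nontrivial stationary factorization of the observation.

**Proposition 1** *Assume (H) or (W), and let $x$ be given by (2) on $\mathbb Z^d$. Let $a$ be finitely supported with at least two nonzero coefficients. If a random field $s$ is jointly stationary with $x$ and $a*s=x$, then*
$$\mathbb E|x(0)|^q<\|a\|_1^q\ \mathbb E|s(0)|^q. \tag{4}$$

From this we obtain the pitfall for finite signals and inexact reconstruction.

**Theorem 1** *Assume that (H) or (W) holds for all $\sigma$ in a compact interval $\Sigma\subset[0,\infty)$. There exists $\lambda_0$, independent of $n$, such that for each $\sigma\in\Sigma$ the following holds with high probability: for all $\lambda\ge\lambda_0$, every global minimum of (P2) is trivial.*

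Remarks:

- The estimated source is then a coordinatewise thresholding of $x$, up to a shift and a sign.
- The conclusion is inherited by any subset of $\mathcal A$ containing a Dirac pulse, such as the simplex.
- Take $\beta=q\in[1/2,1)$, $a_0\in\mathcal A$ and $\lambda=1/(2\sigma^2)$. Then (P2) is the MAP estimator with the true source law, the true noise level and a flat prior on $\mathcal A$. With $\Sigma=[0,1]$, the theorem shows that it returns a Dirac pulse for every true filter, as soon as the noise is small enough.
- If $\beta\ge2/3$, then (H) holds for all $q\in(0,1)$, so lowering the exponent of the prior does not help.

### 3.2. The penalized problem

For (P1), no condition on the weights is needed.

**Corollary 1** *Assume (H) or (W). Let $0<p\le1$ and $0<r<q/(1-q)$. For every $\lambda>0$ and $C>0$, with high probability, every global minimum of (P1) is trivial.*

The MAP exponent $r=q$ is always allowed. The exponent $r=1$ used in [1] is allowed when $q>1/2$. For these signals, the condition $p\le q$ of [1] is thus removed.

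## 4. NONTRIVIAL MINIMA

Theorem 1 cannot hold for all observations. If $x=(\delta_0+\delta_1)/2$, the pair $(x,\delta_0)$ costs $1$, whereas the best trivial cost tends to $2^{1-q}>1$ as $\lambda\to\infty$.

Some restriction on the support of $a$ is also needed. Without it, the pair $(x/\|x\|_1,\|x\|_1\delta_0)$, in which the source is a Dirac pulse, costs $O(N^q)$. Trivial filters have a cost of order $N$.

Finally, neither the condition on $\lambda$ nor the condition on the exponents in (H) can be dropped.

**Proposition 2** *Let $d=1$, $a_0=(\delta_0+\delta_1)/2$, $K\supset\{0,1\}$ and $\sigma=0$. Let the source density be proportional to $e^{-|t|^\beta}$, $0<\beta\le1$. With high probability no global minimum of (P2) is trivial, in each of the following cases:*

*(i) $\lambda>0$ is fixed and small enough;*

*(ii) $\beta=q\le1/3$, and $\lambda$ is fixed and large enough.*

This agrees with the experiments of Cho and Lee [5], where strong regularization and small exponents favor the true filter over the Dirac pulse.

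## 5. CONCLUSION

The pitfall of [1] does not depend on the convexity of the prior. It affects the $\ell^q$ priors used in imaging, even when they describe the source exactly, and it affects all $\ell^q$ priors when the blur is wide. Unlike the result of [1], ours concerns typical long signals, and Section 4 shows that a statement for all signals is impossible. We give no explicit bound on $\lambda_0$ or on the required length. For matched priors and arbitrary filters, the range $1/3<q<1/2$ remains open.

## Appendix

Below, $c$ and $C$ denote positive constants that may change from line to line, except for the weight $C$ of (P1).

### Proof of Lemma 1

*Step 1: $m=2$ and $\sigma=0$.* By homogeneity it suffices to show that $\Phi(u)=F(1+u,1-u)$ has a positive derivative on $(0,1)$. Let $\varrho$ be the source density. The substitution $(\xi_1,\xi_2)=(z(1-r),-z(1+r))$ gives
$$\Phi(u)=\int_{\mathbb R}|u-r|^q\mu(r)\,dr,\qquad \mu(r)=2^{q+2}\int_0^\infty z^{q+1}\varrho(z(1-r))\,\varrho(z(1+r))\,dz.$$
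The function $\mu$ is even and $\mu(1/r)=|r|^{q+2}\mu(r)$. Folding the integral onto $(0,1)$ and differentiating, we get $\Phi'(u)=q\int_0^1\mu(r)k(u,r)\,dr$, where
$$k(u,r)=\operatorname{sgn}(u-r)|u-r|^{q-1}+(u+r)^{q-1}+r(1+ur)^{q-1}-r(1-ur)^{q-1}.$$
For $r<u$ we have $k>0$, because $u-r<1-ur$. For $r>u$ we have $k<0$, by pairing the first two terms and the last two.

The same computation applies to the Cauchy density, with a weight $\mu_*$. In that case $\Phi$ is constant on $[0,1]$ by stability, so $\int_0^1\mu_*k\,dr=0$. With $\rho=\mu/\mu_*$, it follows that
$$\Phi'(u)=q\int_0^1(\rho(r)-\rho(u))\,\mu_*(r)k(u,r)\,dr.$$
It remains to show that $\rho$ is strictly decreasing.

Direct integration, with partial fractions for $\mu_*$, gives
$$\mu(r)\propto\big((1-r)^\beta+(1+r)^\beta\big)^{-(q+2)/\beta},\qquad \mu_*(r)\propto\frac{(1-r)^{-q}-(1+r)^{-q}}{r}.$$
With $r=\tanh L$, we find $\rho\propto\frac{\sinh2L}{\sinh qL}(\cosh\beta L)^{-(q+2)/\beta}$. So we need
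$$2\coth2L-q\coth qL<(2+q)\tanh\beta L\qquad(L>0). \tag{5}$$

Put $D=(2-q)L$. The function $z\coth z=1+\sum_{l\ge1}2z^2/(z^2+\pi^2l^2)$ is concave in $z^2$. As a function of $z^2$, its chord slope over $[q^2L^2,4L^2]$ is therefore at most its chord slope over $[0,D^2]$. This reads
$$2\coth2L-q\coth qL\le(2+q)(\coth D-1/D).$$
Next, $\coth D-1/D<\tanh(D/3)$. Indeed, with $z=2D/3$ this is equivalent to $3z<2\sinh z+\tanh z$, which follows by integrating the arithmetic–geometric mean inequality $2\cosh z+\cosh^{-2}z>3$. Finally $D/3\le\beta L$ by (H). This proves (5).

*Step 2: a unimodality property.* Let $\varphi(t)=\mathbb Ee^{it\xi_1}=\mathbb Ee^{-t^2V/2}>0$ and $\psi=-\varphi'/\varphi$. We claim that $\psi$ is first nondecreasing and then nonincreasing on $(0,\infty)$.

Otherwise there are $0<t_1<t_2<t_3$ and $b>0$ with $\psi(t_2)<b<\min(\psi(t_1),\psi(t_3))$. Then $\varphi'+b\varphi$ has signs $+,-,+,-$ at $0,t_1,t_2,t_3$. So it suffices to show that $\varphi'+b\varphi$ changes sign at most twice on $\mathbb R$.

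Up to a positive factor, $\varphi$ is the density with characteristic function $e^{-|z|^\beta}$. We use the factorization by which Kwaśnicki [9], building on work of Simon, proved that stable densities are bell-shaped. With $\omega(r)=\pi^{-1}\sin(\pi\beta/2)\,r^\beta$,
$$|z|^\beta=\int_0^\infty\frac{2z^2\,\omega(r)}{r(r^2+z^2)}\,dr.$$
Split $\omega$ into its integer part and its fractional part $\{\omega\}$, and define $r_l$ by $\omega(r_l)=l$. Then
$$e^{-|z|^\beta}=G(z^2)\prod_{l\ge1}\frac1{1+z^2/r_l^2},\qquad G(\zeta)=\exp\Big(-\int_0^\infty\frac{\zeta\,\chi(y)}{y(y+\zeta)}\,dy\Big),$$
where $\chi(y)=\{\omega(\sqrt y)\}$.

By Steutel's theorem [10], any $G$ of this form with $0\le\chi\le1$ and $\int_0^1\chi(y)\,dy/y<\infty$ is the Laplace transform of a mixture of exponential laws. That is, $G(\zeta)=\mathbb E(1+\zeta/Y^2)^{-1}$ for a random $Y\in(0,\infty]$.

For an integer $M$, let $Y_M=\min(Y,M)$ and $h_M(t)=\frac12\mathbb E[Y_Me^{-Y_M|t|}]$. This density is Lipschitz, increasing on $(-\infty,0)$ and log-convex on $(0,\infty)$. Hence $h_M'+bh_M$ is positive on $(-\infty,0)$ and changes sign at most once on $(0,\infty)$. It has at most two sign changes in total.

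Let $p_M$ be the convolution of $h_M$ with the Laplace densities of rates $r_1,\dots,r_M$. Convolution with a one-sided exponential does not increase the number of sign changes, by Rolle's theorem (see [9, Section 4]). A Laplace density is a convolution of two such exponentials. So $p_M'+bp_M$ has at most two sign changes.

The characteristic functions of $p_M$, $M\ge2$, converge to $e^{-|z|^\beta}$ and are bounded by $C(1+z^2)^{-2}$. Thus $p_M'+bp_M$ converges pointwise to a positive multiple of $\varphi'+b\varphi$. This proves the claim.

*Step 3: the general case.* Let $y_1>y_2$. Insert $R^{q/2-1}=c\int_0^\infty e^{-t^2R/2}t^{1-q}dt$ in (3). By Tonelli's theorem, applied to each of $F_1$ and $F_2$,
$$F_1-F_2=c\int_0^\infty W(t)\,\varphi(y_1t)\varphi(y_2t)\,[\psi(y_1t)-\psi(y_2t)]\,t^{-q}\,dt,$$
where $W(t)=e^{-\sigma^2t^2/2}\prod_{l\ge3}\varphi(y_lt)$ is positive and nonincreasing. By Step 1, the integral is positive when $W$ is replaced by $1$.

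If $\psi$ is nondecreasing throughout, the bracket is nonnegative and we are done. Otherwise let $t_0$ be a mode of $\psi$. The bracket is nonnegative for $t\le t_0/y_1$, nonincreasing on $[t_0/y_1,t_0/y_2]$, and nonpositive afterwards. So it is nonnegative before some $T$ and nonpositive after it. The integral is then at least $W(T)$ times its value for $W=1$, and is positive. □

### Proof of Proposition 1

Let $v_1\ge\dots\ge v_m>0$ be the moduli of the nonzero coefficients of $a_0$. A nonincreasing $y\in[0,\infty)^m$ *dominates* $v$ if $\sum_{i\le k}y_i\ge\sum_{i\le k}v_i$ for all $k$. We need two lemmas.

**Lemma 2** *Under (H) or (W), there is $B\in[\|v\|_2,\infty]$ such that:*

*(a) $F(y)>F(v)$ whenever $\|y\|_2>B$;*

*(b) if $y$ has positive entries, dominates $v$ and satisfies $\|y\|_2\le B$, then $F_i(y)>F_j(y)$ whenever $y_i>y_j$ and $y_j\le v_1$.*

*Proof.* Under (H), take $B=\infty$ and use Lemma 1. Under (W), rescale so that $\|v\|_2^2+\sigma^2=1$, which gives $v_1\le\eta$. Constants in this proof depend only on $q$, the law of $V$ and $\nu$.

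Jensen's inequality gives $F(v)\le C$ and $F(y)\ge c_q\mathbb E[V^{q/2}]\,\|y\|_2^q$. So (a) holds with a constant $B\ge1$.

Let $y,i,j$ be as in (b), and put $R'=\sigma^2+\sum_{l\ne i,j}y_l^2V_l$. We claim that for small $\eta$,
$$\mathbb E\,R'^{-2}\le C. \tag{6}$$
This is clear if $\sigma\ge\nu\|v\|_2$ or $\sigma^2\ge1/2$. In the remaining case, $\|v\|_2^2\ge1/2$ and $\mathbb EV^{-\kappa}<\infty$.

Let $h(t)=t^2$ on $[0,\eta]$ and $h(t)=2\eta t-\eta^2$ beyond. Since $h$ is convex and increasing, domination gives $\sum h(y_l)\ge\sum h(v_l)\ge1/2$. Also $h(t)\le\min(t^2,\eta)+2\sqrt\eta\,t^2$. Hence the numbers $b_l=\min(y_l^2,\eta)$ satisfy, for small $\eta$,
$$S:=\sum_{l\ne i,j}b_l\ge\tfrac12-2\sqrt\eta B^2-2\eta\ge\tfrac14.$$
The weights $\alpha_l=b_l/S$ sum to $1$ and are at most $4\eta$, and $R'\ge\frac14\prod V_l^{\alpha_l}$. If $8\eta\le\kappa$, independence and Jensen's inequality give $\mathbb ER'^{-2}\le16(\mathbb EV^{-\kappa})^{2/\kappa}$. This proves (6).

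Put $A_i=\mathbb E[V_iR^{q/2-1}]$. Since $\mathbb E[V_iR]\le C$, Jensen's inequality for the law weighted by $V_i$ gives $A_i\ge c$. Exchanging $V_i$ and $V_j$ changes $R$ by $\pm(y_i^2-y_j^2)(V_i-V_j)$ and keeps it above $R'$. Therefore
$$|A_i-A_j|\le(y_i^2-y_j^2)\,\mathbb E\big[V_i|V_i-V_j|\big]\,\mathbb ER'^{\,q/2-2}\le C(y_i-y_j).$$
Thus $y_iA_i-y_jA_j\ge(y_i-y_j)(c-C\eta)$. We fix $\eta$ small enough for this to be positive, and (b) follows from (3). □

The next lemma handles noninvertible filters. Stationary solutions of such convolution equations are studied in [11, 12], and we prove the statement we need directly. Step 1 is a version of Furstenberg's argument that i.i.d. and zero-entropy processes are disjoint [13].

**Lemma 3** *Let $a\ne0$ be finitely supported. Let $s$ be jointly stationary with $x$, with $a*s=x$ and $\mathbb E|s(0)|^q<\infty$. Then there are $w,w'\in\ell^2(\mathbb Z^d)$ with $a*w=a_0$, $a*w'=\sigma\delta_0$ and*
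$$\mathbb E|s(0)|^q\ge c_q\,\mathbb E\Big(\|w'\|_2^2+\sum_tw(t)^2V(t)\Big)^{q/2}. \tag{7}$$

*Proof.* For a stationary field $X$, let $J(X)\in[0,\infty]$ be the infimum of $\mathbb E|s(0)|^q$ over all stationary couplings $(X,s)$ with $a*s=X$. It depends only on the law of $X$, and $J(bX)=|b|^qJ(X)$ for $b\ne0$.

By drawing $s$ from its conditional law given $X$, we can make it jointly stationary with any other fields that are jointly stationary with $X$. Hence $J(X+Y)\le J(X)+J(Y)$. Writing $2X=(X+Y)+(X-Y)$, we get
$$J(X)\le2J(X+Y)\quad\text{if $(X,Y)$ and $(X,-Y)$ have the same law.} \tag{8}$$

*Step 1: if $u$ is jointly stationary with $\zeta=(\xi,g)$ and $a*u=0$, then $u(0)$ is independent of $\zeta$.*

Let $Q$ be a cube of side $n$. There are $n^d-O(n^{d-1})$ equations $(a*u)(t)=0$ that involve only sites of $Q$. They are linearly independent, because their lexicographically leading sites are distinct. So $u|_Q$ lies in a fixed subspace of dimension $D=O(n^{d-1})$.

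Fix $y\in\mathbb R$ and let $U(t)=\mathbf 1\{u(t)>y\}$. The possible patterns $U|_Q$ form a class of VC dimension at most $D+1$. By Sauer's lemma there are at most $(n^d+1)^{D+1}$ of them. So the entropy $H(U|_Q)$ is $o(n^d)$.

Let $\Lambda\ni0$ be finite. For large $n$, $Q$ contains at least $cn^d$ disjoint translates $\Lambda_i$ of $\Lambda$. The blocks $\zeta|_{\Lambda_i}$ are independent, so mutual information satisfies
$$cn^d\,I(\zeta|_\Lambda;U(0))\le\sum_iI(\zeta|_{\Lambda_i};U|_Q)\le H(U|_Q)=o(n^d).$$
Hence $I(\zeta|_\Lambda;U(0))=0$ for all $\Lambda$ and $y$, which proves the claim.

*Step 2: if $s_*=w*\xi+w'*g$ with $w,w'\in\ell^2$, then $J(a*s_*)=\mathbb E|s_*(0)|^q$.*

Take any solution $s$ of $a*s=a*s_*$, jointly stationary with $\zeta$. By Step 1, $s(0)-s_*(0)$ is independent of $s_*(0)$. The latter is a mixture of centered Gaussians, so $\mathbb E|s_*(0)+y|^q\ge\mathbb E|s_*(0)|^q$ for every $y$. Thus $s_*$ is optimal.

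*Step 3: if $b$ is a finitely supported filter and $J(b*g)<\infty$, then $\hat b/\hat a\in L^2$.*

For $\theta>0$, define $w_\theta\in\ell^2$ by $\hat w_\theta=(\hat b/\hat a)\mathbf 1\{|\hat a|>\theta\}$. The jointly Gaussian fields $X=a*w_\theta*g$ and $Y=b*g-X$ have disjoint spectra, so they are independent. Step 2 and (8) give
$$c_q\|w_\theta\|_2^q=J(X)\le2J(b*g).$$
Let $\theta\to0$, and recall that $\hat a\ne0$ almost everywhere.

*Step 4: conclusion.* By assumption $J(x)<\infty$. By (8), $J(\sigma g)$ and $J(a_0*\xi)$ are finite.

Choose $b>0$ and an integer $M$ with $\mathbb P(V\ge b^2)\ge1/M$. By independent thinning, construct i.i.d. indicators $\chi(t)\le\mathbf 1\{V(t)\ge b^2\}$ of mean $1/M$. Then $\xi$ has the law of $b\chi g_1+\sqrt{V-b^2\chi}\,g_2$, where $g_1,g_2$ are independent Gaussian white noises. By (8), $J(a_0*(\chi g_1))<\infty$.

Assigning each site at random to one of $M$ classes writes $g$ as a sum of $M$ jointly stationary fields, each distributed as $\chi g_1$. So $J(a_0*g)<\infty$.

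By Step 3, $\hat w=\hat a_0/\hat a$ and $\hat w'=\sigma/\hat a$ are in $L^2$. Now $x=a*(w*\xi+w'*g)$, and Step 2 gives (7). □

We can now prove (4). We may assume that $\|a\|_1=1$ and $\mathbb E|s(0)|^q<\infty$. Take $w,w'$ from Lemma 3, and let $u_1\ge\dots\ge u_m$ be the $m$ largest moduli of $w$. Young's inequality gives $\|w'\|_2\ge\sigma$. So (7) yields $\mathbb E|s(0)|^q\ge F(u)$, strictly if $w$ has more than $m$ nonzero coefficients. We must compare this with $F(v)=\mathbb E|x(0)|^q$.

*Case $u=v$.* The trigonometric polynomial $1-|\hat a|^2$ is nonnegative and has mean $1-\|a\|_2^2>0$. So $|\hat a|<1$ almost everywhere, and $\|w\|_2>\|a_0\|_2$. Hence $w$ has more than $m$ nonzero coefficients, and (4) follows.

*Case $u\ne v$.* We show that $F(u)>F(v)$. By Lemma 2(a), we may assume $\|u\|_2\le B$. For any set $S$ of $k\le m$ sites,
$$\sum_{t\in S}|a_0(t)|\le\sum_j|a(j)|\sum_{t\in S}|w(t-j)|\le u_1+\dots+u_k.$$
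So $u$ dominates $v$: the partial sums $D_k$ of $\Delta=u-v$ are nonnegative. For $0<\theta<1$, Lemma 2(b) applies to $y=v+\theta\Delta$. It suffices to show that $\sum_kF_k(y)\Delta_k>0$.

If $y_k>v_1$, then $\Delta_k>0$. If this holds for all $k$, we are done by (3). Otherwise let $k_0$ be the first index with $y_{k_0}\le v_1$. Put $G_k=F_{\max(k,k_0)}(y)$ and $G_{m+1}=0$. This sequence is nonincreasing, by Lemma 2(b) and symmetry. Therefore
$$\sum_kF_k(y)\Delta_k\ge\sum_kG_k\Delta_k=\sum_k(G_k-G_{k+1})D_k\ge0.$$
If $k_0>1$, the first inequality is strict. If $k_0=1$, put $y_{m+1}=0$. Summation by parts gives $\langle v,\Delta\rangle\ge0$ and
$$\sum_k(y_k-y_{k+1})D_k=\langle v,\Delta\rangle+\theta\|\Delta\|_2^2>0.$$
So some $k$ has $D_k>0$ and $y_k>y_{k+1}$. Then $G_k>G_{k+1}$, and the second inequality is strict. □

### Proof of Theorem 1

Put $f(y)=|y|^q$, $e_\lambda(y)=\min_s\{\lambda(y-s)^2+|s|^q\}$ and $\tau=\lambda^{-1/(2-q)}$, so that $\lambda\tau^2=\tau^q$. Write $\langle\cdot\rangle$ for the average over the $N$ sites. For every trivial $a\in\mathcal A$, $\min_s\mathcal L_\lambda(a,s)=N\langle e_\lambda(x)\rangle$.

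The field $x$ has a finite range of dependence, so averages of integrable local functions of $x$ converge in probability to their means. Constants in this proof do not depend on $n$, $\lambda$ or $\sigma\in\Sigma$.

*Step 1: two scalar estimates.* For $1/4\le\theta\le1$ and all $y$,
$$e_{\theta\lambda}(y)\ge e_\lambda(y)-16(1-\theta)\tau^q. \tag{9}$$
For $y\ne0$ and all $h$,
$$e_\lambda(y+h)-e_\lambda(y)\ge f'(y)h-C|y|^{q/2-1}|h|\,(|h|+\tau)^{q/2}. \tag{10}$$

To prove these, note that a minimizer $s$ in $e_\lambda(y)$ satisfies $\lambda(y-s)^2\le|y|^q-|s|^q\le|y-s|^q$. Hence $|y-s|\le\tau$. A minimizer for $\theta\lambda$ is thus within $4\tau$ of $y$, and using it as a competitor for $\lambda$ gives (9).

For (10), suppose first that $|h|+\tau\le|y|/2$. Take a minimizer $s$ at $y+h$ and use $s-h$ as a competitor at $y$. The left side of (10) is then at least $f(s)-f(s-h)=f'(\tilde y)h$, for some $\tilde y$ with $|\tilde y-y|\le|h|+\tau$. Since $|f'(\tilde y)-f'(y)|\le C|y|^{q-2}(|h|+\tau)$, (10) follows.

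Suppose now that $|h|+\tau>|y|/2$. Rescaling $s$ shows that $b^2e_\lambda(y)\le e_\lambda(by)\le e_\lambda(y)\le|y|^q$ for $|b|\le1$. Hence $e_\lambda(y+h)\ge e_\lambda(y)-2|h||y|^{q-1}$, which again gives (10).

*Step 2: a positive slope at the Dirac pulse.* We claim that there is $\gamma>0$ such that
$$\mathbb E\big[f'(x(0))\,(x(0)\pm x(-j))\big]\ge2\gamma\qquad\text{for all }j\in(K-K)\setminus\{0\},\ \sigma\in\Sigma. \tag{11}$$

Let $R=\sigma^2+\sum_ta_0(t)^2V(-t)$. The density of $x(0)$ is bounded by $\mathbb ER^{-1/2}$. This is finite under (H) because $\mathbb EV^{-1/2}<\infty$, and under (W) by (6). It is also nonincreasing in $\sigma$. So $x(0)$ has moments of every order greater than $-1$, uniformly on $\Sigma$, and the expectation in (11) exists by Hölder's inequality.

Gaussian regression given the variances yields
$$\mathbb E[f'(x(0))\xi(-t)]=\operatorname{sgn}(a_0(t))M(t),\qquad M(t)=qc_q|a_0(t)|\,\mathbb E[V(-t)R^{q/2-1}].$$
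Likewise $\mathbb E[f'(x(0))g(0)]\ge0$ and $\mathbb E[f'(x(0))g(-j)]=0$. So the left side of (11) is at least
$$\sum_tM(t)\big(|a_0(t)|-|a_0(t-j)|\big)=\int_0^\infty\sum_{t:\,M(t)>y}\big(|a_0(t)|-|a_0(t-j)|\big)\,dy.$$

By (3) and Lemma 2(b) at $v$, $M(t)$ is a strictly increasing function of $|a_0(t)|$. Each set $\{M>y\}$ therefore carries the largest moduli of $a_0$, and the integrand is nonnegative. For $y$ just below $\max M$, this set is the set where $|a_0|$ is maximal. It is finite and nonempty, hence not invariant under the shift by $j$, so the integrand is positive there. Finally $M$ is continuous in $\sigma$, by dominated convergence. This proves (11).

*Step 3: filters close to a Dirac pulse.* Fix $1<\alpha<2/(2-q)$, with conjugate exponent $\alpha'$. With high probability,
$$\langle|x|^{-\alpha(1-q/2)}\rangle\le C,\qquad\langle|x|^{2\alpha'}\rangle\le C,\qquad\langle f'(x)(x\pm x(\cdot-j))\rangle\ge\gamma \tag{12}$$
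for all $j$ as in (11). This event does not involve $\lambda$, and we assume that it holds.

Let $a\in\mathcal A$ have $\|a\|_\infty=1-\varepsilon$, with $0<\varepsilon\le1/4$. After shifting $a$ and $s$ in opposite directions, and changing both signs if necessary, we have $a=(1-\varepsilon)\delta_0+\varepsilon b$. Here $\|b\|_1=1$ and $b$ is supported in $(K-K)\setminus\{0\}$.

Convolution by $a$ is invertible, and its inverse has norm at most $(1-2\varepsilon)^{-1}$ on every $\ell^k$, $k\ge1$. Put $z=a^{-1}*x$ and $h=z-x=\varepsilon(\delta_0-b)*z$. Then
$$\|h\|_k\le4\varepsilon\|x\|_k,\qquad\|h-\varepsilon(x-b*x)\|_k\le8\varepsilon^2\|x\|_k. \tag{13}$$
Since $\|x-a*s\|_2\ge(1-2\varepsilon)\|z-s\|_2$, (9) gives
$$N^{-1}\mathcal L_\lambda(a,s)\ge\langle e_\lambda(x+h)\rangle-64\varepsilon\tau^q\quad\text{for all }s.$$

By (12), $\langle f'(x)(x-b*x)\rangle\ge\gamma$. Apply (10) at each site, and bound the error terms by Hölder's inequality with exponents $\alpha,\alpha'$, using (12) and (13). We obtain
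$$N^{-1}\mathcal L_\lambda(a,s)-\langle e_\lambda(x)\rangle\ge\varepsilon\big[\gamma-C(\varepsilon+\varepsilon^{q/2}+\tau^{q/2}+\tau^q)\big].$$
So there are $\varepsilon_0\in(0,1/4]$ and $\lambda_1$ such that, for all $\lambda\ge\lambda_1$, no global minimum has $0<\varepsilon<\varepsilon_0$.

*Step 4: the other filters.* Let $\mathcal A'=\{a\in\mathcal A:\|a\|_\infty\le1-\varepsilon_0\}$. This set is compact, and we may assume it is nonempty. For an integer $k$, define the truncated cost
$$Z_{n,k}=\min_{a\in\mathcal A',\,s}\big\langle k\min(|x-a*s|^2,1)+|s|^q\big\rangle.$$
We claim that for some $k$,
$$\mathbb EZ_{n,k}\ge\mathbb E|x(0)|^q+1/k\qquad\text{for all }n\ge k,\ \sigma\in\Sigma. \tag{14}$$

Suppose not. For each $k$ choose $n_k\ge k$ and $\sigma_k$ violating (14), and a measurable minimizer $(a_k,s_k)$. Extend $(\xi,g,s_k)$ periodically to $\mathbb Z^d$ and translate it by an independent uniform shift.

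The laws of $(a_k,\xi,g,s_k)$ on $\mathcal A'\times(\mathbb R^3)^{\mathbb Z^d}$ are then invariant under shifts of the three fields. They are tight, because $\mathbb E|s_k(0)|^q$ is bounded. Along a subsequence, $\sigma_k\to\sigma$ and these laws converge to that of some $(a,\xi,g,s)$, where $(\xi,g)$ has its i.i.d. law on $\mathbb Z^d$.

Put $x=a_0*\xi+\sigma g$. The truncated squared residuals have expectation $O(1/k)$, so $a*s=x$ almost surely. By lower semicontinuity, $\mathbb E|s(0)|^q\le\mathbb E|x(0)|^q$.

Conditionally on $a$, the fields are still jointly stationary. The law of $(\xi,g)$ is unchanged by this conditioning, because it is ergodic. Proposition 1 then gives $\mathbb E[\,|s(0)|^q\mid a\,]>\mathbb E|x(0)|^q$ almost surely. This contradiction proves (14).

Fix $k$ as in (14). Changing one pair $(\xi(t),g(t))$ changes $x$ at no more than $m+1$ sites, and hence changes $Z_{n,k}$ by at most $k(m+1)/N$. By the bounded differences inequality, $Z_{n,k}-\mathbb EZ_{n,k}\to0$ in probability. Thus $NZ_{n,k}>\|x\|_q^q$ with high probability.

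On this event, for all $\lambda\ge k$, $a\in\mathcal A'$ and $s$, we have $\mathcal L_\lambda(a,s)>\|x\|_q^q\ge N\langle e_\lambda(x)\rangle$. The theorem follows with $\lambda_0=\max(\lambda_1,k)$. □

### Proof of Corollary 1

Since $\|a\|_p\ge\|a\|_1$, with equality for trivial filters, it suffices to treat $p=1$.

Write a pair with nonzero filter as $(\mu a,s/\mu)$, with $a\in\mathcal A$ and $\mu>0$. The infimum of its cost over $\mu$ is
$$\lambda\|x-a*s\|_2^2+C_1\big(\|s\|_q^q\big)^\theta,\qquad\theta=\frac r{q(1+r)}<1, \tag{15}$$
where $C_1>0$ depends only on $C$ and $r$.

With high probability, the conclusion of Theorem 1 holds, $\|x\|_q^q=O(N)$, and both $\|x\|_2^2$ and $\sum_te_{\lambda_0}(x(t))$ are at least $cN$. A trivial pair with $a*s=x$ then shows that the minimum of (P1) is $O(N^\theta)$. In particular the zero filter is not optimal.

So every global minimum of (P1) rescales to a minimizer $(a,s)$ of (15), and $\|x-a*s\|_2^2=O(N^\theta)$. By Theorem 1, $\mathcal L_{\lambda_0}(a,s)\ge\sum_te_{\lambda_0}(x(t))\ge cN$. Hence $S=\|s\|_q^q\ge cN/2$ for large $n$.

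The concave function $t\mapsto t^\theta$ lies below its tangent at $S$. Therefore $(a,s)$ also minimizes $\mathcal L_{\lambda'}$, with $\lambda'=\lambda S^{1-\theta}/(C_1\theta)$. For large $n$ we have $\lambda'\ge\lambda_0$. Since Theorem 1 holds for all such weights simultaneously, $a$ is trivial. □

### Proof of Proposition 2

The variables $\Gamma_t=|\xi(t)|^\beta$ are i.i.d. gamma variables of shape $1/\beta$.

*(i)* Let $G_\lambda(y)=\lambda y^2-e_\lambda(y)=\tau^qG_1(y/\tau)$. The function $G_1(y)=\max_s(2ys-s^2-|s|^q)$ is even and convex. It vanishes exactly on $[-y_0,y_0]$, where $y_0=\min_{s>0}(s+s^{q-1})/2>0$.

We compare the savings per site relative to $s=0$, in the limit $n\to\infty$. A trivial filter saves $\mathbb EG_\lambda(x(0))$. Since $|2x(0)|^\beta\le\Gamma_0+\Gamma_{-1}$, this is at most
$$\lambda\,\mathbb E\big[x(0)^2\mathbf 1\{|x(0)|>y_0\tau\}\big]\le\exp\big(-(1+o(1))(2y_0\tau)^\beta\big)\qquad(\lambda\to0).$$

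Now use the filter $a_0$, with $s$ supported on $\{0,2,\dots,2\lfloor n/2\rfloor-2\}$. The cost splits over blocks of two sites. The block $\{0,1\}$ saves $2^qG_{2^{1-q}\lambda}(\bar x)$, where
$$\bar x=\tfrac12(x(0)+x(1))=\tfrac12\xi(0)+\tfrac14(\xi(-1)+\xi(1)).$$
Fix $\theta$ with $2^{-(1-q)/(2-q)}<\theta<1$. The block saves at least $c\tau^q$ when $\bar x>\theta y_0\tau$. By symmetry of $\xi(-1)+\xi(1)$, the saving per site is at least
$$c\tau^q\,\mathbb P(\xi(0)>2\theta y_0\tau)=\exp\big(-(1+o(1))(2\theta y_0\tau)^\beta\big).$$
For small $\lambda$ this exceeds the trivial saving. The law of large numbers gives (i).

*(ii)* The cost per site of the true pair tends to $\mathbb E|\xi(0)|^q=k$, where $k=1/q\ge3$. The best trivial cost per site tends to $\mathbb Ee_\lambda(x(0))$, which increases to $2^{-q}\mathbb E|\xi(0)+\xi(1)|^q$ as $\lambda\to\infty$. It suffices to show that $\mathbb E|\xi(0)+\xi(1)|^q>2^qk$.

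Let $M=\max(\Gamma_0,\Gamma_1)$ and $T=\min(\Gamma_0,\Gamma_1)/M$. Averaging over the signs gives
$$\mathbb E|\xi(0)+\xi(1)|^q=\mathbb EM-\sum_{j\ge1}b_j\,\mathbb E[MT^{2kj}],\qquad b_j=-\binom q{2j}>0.$$
Here $b_1\le1/9$ and $\sum b_j=1-2^{q-1}\le1/2$.

Put $A=\Gamma(k+\frac12)/(\sqrt\pi\,\Gamma(k))$. It increases with $k$, so $A\ge15/16$. The mean absolute difference of the gamma law is $2A$, so $\mathbb EM=k+A$. The bound $1+t\ge2\sqrt t$ and the duplication formula give
$$\mathbb E[MT^{2kj}]=\frac{2\Gamma(2k+1)}{\Gamma(k)^2}\int_0^1\frac{t^{2kj+k-1}}{(1+t)^{2k+1}}\,dt\le\frac A{2j-q/2}.$$
Moreover
$$\sum_j\frac{b_j}{2j-q/2}\le\frac19\cdot\frac6{11}+\frac7{18}\cdot\frac6{23}<0.163.$$
Hence $\mathbb E|\xi(0)+\xi(1)|^q>k+0.837\cdot\frac{15}{16}>k(1+0.78q)$. By convexity, $2^q\le1+3(2^{1/3}-1)q<1+0.78q$ for $0<q\le1/3$. □
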